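# A Counting Proof for the Differential Approach to Inference in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

We give a short proof of Darwiche's theorem that the arithmetic circuit embedded in a jointree computes the polynomial of a Bayesian network with finite-valued variables. The proof has two steps: every term of the polynomial occurs in the circuit's output, and the two agree when all inputs are set to 1. Since the circuit never subtracts, it has no room for any other term. The argument covers every jointree, root and assignment of tables. It also shows that the connectedness condition on jointrees is necessary when every variable has at least two values. We include proofs of the size bounds, the meaning of the derivatives and their computation in linear time.

## 1. INTRODUCTION

A Bayesian network specifies a probability distribution as a product of tables, one for each variable [Pearl 1988]. Darwiche [2003] attaches to the network a polynomial $f$ with one term for each instantiation of its variables, and reads probabilities off the value and the partial derivatives of $f$. This becomes an efficient method because of Theorem 6 of that paper. For variables with boundedly many values, a jointree with $n$ clusters of size at most $c$ embeds a circuit of size $O(n\exp(c))$, and the output $g$ of that circuit equals $f$.

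Our subject is the identity $g=f$, for which Darwiche refers to [Park and Darwiche 2002]. We know of three classes of proofs for identities of this kind.

The first class is based on a *subtree invariant.* One writes down the polynomial that each node ought to compute, as a sum over the variables hidden below it, and verifies the formula by induction. The inductive step needs a separation property: different branches share variables only through the cluster where they meet. This is the textbook analysis of message passing [Koller and Friedman 2009, Chapter 10]. A recent instance for circuits is [Agrawal and Komarath 2026, Theorem 1].

The second class is based on *rewriting.* One turns $f$ into $g$ by moving sums across products, typically removing one leaf cluster at a time [Shenoy and Shafer 1990]. The statement has to be extended to the intermediate expressions, and each move requires that the summed variables be absent from the remaining factors. The counterpart in logic is the movement of quantifiers [Kolaitis and Vardi 2000; Chen and Mengel 2026].

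The third class is based on *expansion.* One first shows that a circuit is the sum of its parse trees [Jerrum and Snir 1982], also called complete subcircuits [Chan and Darwiche 2006]. One then puts these in bijection with network instantiations. An instantiation plainly selects a parse tree. For the converse, the local choices in a parse tree must be glued into one instantiation.

We propose to count instead. The easy direction of the third method shows that $g-f$ has no negative coefficient. Setting every input to 1 shows that its coefficients add up to zero. Hence $g=f$. Each of the two steps just multiplies together one quantity per cluster. The proof needs no formula for the polynomials at internal nodes, no separation property, no intermediate expressions and no gluing. The connectedness condition on jointrees is used once, to evaluate a product of integers.

The ingredients have precedents. Evaluation at 1 is used to count parse trees in [Zhao et al. 2016]. Counting the clusters and separators that contain a variable underlies the description of jointrees as spanning trees of maximum weight; see [Aji and McEliece 2000]. Our contribution is the observation that such a count already proves the circuit correct, an argument we have not seen elsewhere.

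Section 2 defines the network polynomial. Sections 3 and 4 treat the meaning and the computation of its derivatives. They use standard arguments and are included so that the inference bound is proved from the definitions. Section 5 gives the main theorem, whose proof uses no other theorem, and its converse. Section 6 concludes, and all proofs are in the appendix.

## 2. BAYESIAN NETWORKS AS POLYNOMIALS

We begin by fixing notation, which largely follows [Darwiche 2003].

### 2.1 Preliminaries

Upper-case letters are variables and lower-case letters are their values. Bold letters are sets of variables and their instantiations. We write $\mathbf{y}\sim\mathbf{z}$, and call two instantiations *compatible,* when they agree on their common variables. The number of instantiations of $\mathbf{Y}$ is $\#\mathbf{Y}$, so $\#\emptyset=1$. A *table* $T$ over $\mathbf{Y}$ has one entry for each instantiation of $\mathbf{Y}$. If $\mathbf{z}$ instantiates a superset of $\mathbf{Y}$, then $T(\mathbf{z})$ is the entry compatible with $\mathbf{z}$.

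A *Bayesian network* is a directed acyclic graph over a set $\mathbf{X}$ of $m\geq 1$ variables, together with conditional probabilities for each variable $X$ given its parents $\mathbf{U}$. The set $X\mathbf{U}$ is a *family.* The probability $Pr(\mathbf{x})$ is the product of the $m$ conditional probabilities compatible with $\mathbf{x}$.

Every variable has between 1 and $d$ values. Our bounds are explicit in $d$. When we write $\exp(c)$, we treat $d$ as a constant and mean $2^{O(c)}$.

### 2.2 The network polynomial

Each variable $X$ contributes two *network tables.* One is over $X$ and holds the *indicators* $\lambda_x$. The other is over $X\mathbf{U}$ and holds the *parameters* $\theta_{x|\mathbf{u}}$. The entries of these $2m$ tables are distinct indeterminates.

**Definition 1.** *The term of an instantiation $\mathbf{x}$, and the polynomial of the network, are*

$$t_{\mathbf{x}}=\prod_T T(\mathbf{x}),\qquad f=\sum_{\mathbf{x}}t_{\mathbf{x}},$$

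*where $T$ ranges over the network tables.*

For example, the network $A\to B\to Z$ with binary variables has the eight-term polynomial

$$f=\sum_{a,b,z}\lambda_a\lambda_b\lambda_z\,\theta_a\theta_{b|a}\theta_{z|b}.$$

Different instantiations have different terms, since the indicators in $t_{\mathbf{x}}$ spell out $\mathbf{x}$.

*Evidence* $\mathbf{e}$ is an instantiation of some of the variables. To evaluate a polynomial *at* $\mathbf{e}$, we give each parameter its conditional probability, and set $\lambda_x$ to 1 if $x\sim\mathbf{e}$ and to 0 otherwise.

## 3. PARTIAL DERIVATIVES AS PROBABILITIES

Theorems 1–4 of [Darwiche 2003] are the cases $k+l\leq 2$ of the following identity. Here $\mathbf{e}-\mathbf{Y}$ is the evidence left after discarding the values of variables in $\mathbf{Y}$, and a contradictory event has probability zero.

**Theorem 1.** *Let $k,l\geq 0$. Let $\lambda_{y_1},\dots,\lambda_{y_k}$ be distinct indicators, and let $\mathbf{Y}$ be the set of their variables. Let $\theta_1,\dots,\theta_l$ be distinct parameters, indexed by the family instantiations $\mathbf{h}_1,\dots,\mathbf{h}_l$. For all evidence $\mathbf{e}$,*

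$$\theta_1\cdots\theta_l\,\frac{\partial^{k+l}f}{\partial\lambda_{y_1}\cdots\partial\lambda_{y_k}\,\partial\theta_1\cdots\partial\theta_l}(\mathbf{e})=Pr(y_1,\dots,y_k,\mathbf{h}_1,\dots,\mathbf{h}_l,\mathbf{e}-\mathbf{Y}).$$

In particular,

$$f(\mathbf{e})=Pr(\mathbf{e}),\qquad \frac{\partial f}{\partial\lambda_x}(\mathbf{e})=Pr(x,\mathbf{e}-X),\qquad \theta_{x|\mathbf{u}}\frac{\partial f}{\partial\theta_{x|\mathbf{u}}}(\mathbf{e})=Pr(x,\mathbf{u},\mathbf{e}).\tag{1}$$

When $Pr(\mathbf{e})>0$, division by $f(\mathbf{e})$ gives the posterior marginals of all unobserved variables and all families. Summing the middle identity over $x$ gives $Pr(\mathbf{e}-X)$.

## 4. EVALUATING AND DIFFERENTIATING ARITHMETIC CIRCUITS

The polynomial $f$ is too long to list term by term, so it is represented by a circuit.

**Definition 2.** *An arithmetic circuit is a directed acyclic graph with one root, its output. Each leaf holds an indeterminate or a constant, and every other node adds or multiplies its children. The size of the circuit is its number of edges.*

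A multiplication node without children is read as the constant 1. The derivative of the output with respect to an internal node is defined by treating that node as a new input.

**Theorem 2.** *Given a circuit of size $L\geq 1$ and values for its inputs, its output and the first partial derivatives of the output with respect to all inputs and nodes can be computed with $O(L)$ additions and multiplications and $O(L)$ registers.*

This is reverse-mode differentiation [Baur and Strassen 1983], and our proof is the usual adjoint identity [Griewank and Walther 2008]. Products are first split into binary ones, so division is never needed and zero values require no special handling.

## 5. CIRCUITS EMBEDDED IN JOINTREES

We now come to the main theorem. After stating it, we show what the same count gives for trees that are not jointrees.

### 5.1 Correctness and size

A *jointree* is a tree whose nodes $i$ carry sets $\mathbf{C}_i\subseteq\mathbf{X}$, called *clusters,* subject to two conditions:

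- *Covering:* every family lies within some cluster.
- *Connectedness:* for each variable, the clusters containing it form a connected subtree.

Choose any root, and assign each network table to any one cluster that contains its variables. The *separator* $\mathbf{S}_i$ is the intersection of $\mathbf{C}_i$ with its parent cluster. At the root we put $\mathbf{S}_i=\emptyset$.

**Definition 3.** *The embedded circuit has the entries of the network tables as inputs, and the following nodes for each $i$:*

- *A multiplication node for each instantiation $\mathbf{c}$ of $\mathbf{C}_i$. Its children are the entries $T(\mathbf{c})$ of the tables assigned to $i$ and, for each child $j$ of $i$, the addition node of $j$ compatible with $\mathbf{c}$.*
- *An addition node for each instantiation $\mathbf{s}$ of $\mathbf{S}_i$. Its children are the multiplication nodes of $i$ compatible with $\mathbf{s}$.*

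*The output is the unique addition node of the root. We denote its polynomial by $g$.*

This is Definition 5 of [Darwiche 2003], with the output regarded as the node of an empty separator. The next statement is Theorem 6 of that paper, with explicit constants.

**Theorem 3.** *Consider a jointree with $n$ clusters, whose clusters have at most $c$ variables and whose separators have at most $s$. For every root and every assignment of tables, the embedded circuit computes the network polynomial: $g=f$. The circuit has at most $nd^c$ multiplication nodes, $nd^s$ addition nodes and $(2n+2m-1)d^c$ edges.*

Covering implies $m\leq nc$, so these bounds are $O(n\exp(c))$, $O(n\exp(s))$ and $O(n\exp(c))$.

To see the proof in a small case, give the network $A\to B\to Z$ the root cluster $AB$ and the child cluster $BZ$. One assignment of tables yields

$$g=\sum_{a,b}\lambda_a\lambda_b\theta_a\theta_{b|a}\Big(\sum_z\lambda_z\theta_{z|b}\Big).$$

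Each of the eight terms of $f$ is obtained by keeping one summand of each sum. With all inputs equal to 1, the output is $4\cdot 2=8$, so $g$ contains nothing else. These input values need not be conditional probabilities, because we are comparing polynomials. The resulting identity holds for all parameter values, including zeros.

The *treewidth* $w$ of a network is one less than the smallest maximum cluster size among its jointrees. Combining the three theorems gives the complexity guarantee of the differential approach.

**Corollary 1.** *A network with $m$ variables and treewidth $w$ has a circuit of size at most $(4m-1)d^{w+1}$ that computes its polynomial. Given this circuit and any evidence $\mathbf{e}$, all quantities in Equation 1 can be computed together with $O(md^{w+1})$ arithmetic operations and registers.*

### 5.2 Trees that violate connectedness

Definition 3 makes sense for any tree of clusters that satisfies covering. The count then measures how far the circuit is from being correct.

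**Theorem 4.** *Consider a tree of clusters that satisfies covering, with any root and assignment of tables. Let $k_X$ be the number of connected components formed by the clusters containing $X$. Then $g-f$ has nonnegative coefficients, and their sum is*

$$\prod_X(\#X)^{k_X}-\prod_X\#X.$$

*In particular, if every variable has at least two values, then $g=f$ exactly when the tree is a jointree.*

For example, insert the cluster $A$ between $AB$ and $BZ$. Then $k_B=2$, and the output at 1 becomes $4\cdot1\cdot4=16$, of which eight units come from spurious terms. Theorem 4 also gives $g(\mathbf{e})\geq Pr(\mathbf{e})$. Upper bounds of this kind are known from mini-bucket elimination and node splitting [Dechter and Rish 2003; Choi et al. 2007].

## 6. CONCLUSION

We have proved that the circuit embedded in a jointree computes the network polynomial by finding each required term in its output and then counting. Covering supplies the terms, and connectedness makes the count exact. Together with two standard calculations on derivatives, this gives a self-contained proof of the treewidth bound for inference by differentiation.

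## REFERENCES

Agrawal, P. and Komarath, B. 2026. Faster algorithms for finding small induced patterns in sparse host graphs. arXiv:2610.00567.

Aji, S. M. and McEliece, R. J. 2000. The generalized distributive law. *IEEE Transactions on Information Theory 46*, 2, 325–343.

Baur, W. and Strassen, V. 1983. The complexity of partial derivatives. *Theoretical Computer Science 22*, 317–330.

Chan, H. and Darwiche, A. 2006. On the robustness of most probable explanations. In *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence (UAI)*.

Chen, H. and Mengel, S. 2026. Optimally rewriting formulas and database queries: A confluence of term rewriting, structural decomposition, and complexity. *Logical Methods in Computer Science 22*, 2, 6:1–6:34.

Choi, A., Chavira, M., and Darwiche, A. 2007. Node splitting: A scheme for generating upper bounds in Bayesian networks. In *Proceedings of the 23rd Conference on Uncertainty in Artificial Intelligence (UAI)*.

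Darwiche, A. 2003. A differential approach to inference in Bayesian networks. *Journal of the ACM 50*, 3, 280–305.

Dechter, R. and Rish, I. 2003. Mini-buckets: A general scheme for bounded inference. *Journal of the ACM 50*, 2, 107–153.

Griewank, A. and Walther, A. 2008. *Evaluating Derivatives*, 2nd ed. SIAM.

Jerrum, M. and Snir, M. 1982. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM 29*, 3, 874–897.

Kolaitis, P. G. and Vardi, M. Y. 2000. Conjunctive-query containment and constraint satisfaction. *Journal of Computer and System Sciences 61*, 2, 302–332.

Koller, D. and Friedman, N. 2009. *Probabilistic Graphical Models: Principles and Techniques.* MIT Press.

Park, J. D. and Darwiche, A. 2002. A differential semantics for jointree algorithms. In *Advances in Neural Information Processing Systems 15*, pp. 801–808.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann.

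Shenoy, P. P. and Shafer, G. 1990. Axioms for probability and belief-function propagation. In *Uncertainty in Artificial Intelligence 4*, pp. 169–198. North-Holland.

Zhao, H., Poupart, P., and Gordon, G. 2016. A unified approach for learning the parameters of sum-product networks. In *Advances in Neural Information Processing Systems 29*.

## APPENDIX

## A. PROOFS OF THEOREMS

### Proof of Theorem 1

This is the termwise calculation of [Darwiche 2003], done once for all orders. A term $t_{\mathbf{x}}$ is a product of distinct indeterminates. It survives the differentiation exactly when it contains all $k+l$ chosen entries, that is, when $\mathbf{x}$ is compatible with $y_1,\dots,y_k,\mathbf{h}_1,\dots,\mathbf{h}_l$. After multiplication by $\theta_1\cdots\theta_l$, a surviving term has lost only its indicators for $\mathbf{Y}$. Its value at $\mathbf{e}$ is therefore $Pr(\mathbf{x})$ if $\mathbf{x}\sim\mathbf{e}-\mathbf{Y}$, and 0 otherwise. Summing over $\mathbf{x}$ gives the identity. $\square$

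### Proof of Theorem 2

Replace each product of more than two children by a chain of binary products, which at most doubles the size. Evaluate the nodes, children first. For an edge from $p$ to its child $v$, let $\omega(p,v)$ be the value of the other child if $p$ is a binary product, and 1 otherwise. Then compute, parents first,

$$dr(\text{root})=1,\qquad dr(v)=\sum_{p\text{ parent of }v}dr(p)\,\omega(p,v).$$

Both passes take $O(L)$ operations and registers.

Fix an indeterminate $\xi$, and let a prime denote $\partial/\partial\xi$ at the given input values. The sum and product rules give $p'=\sum_v\omega(p,v)\,v'$ at each internal node $p$. Add $dr(p)\,\omega(p,v)\,v'$ over all edges, grouping once by $p$ and once by $v$:

$$\sum_{p\text{ internal}}dr(p)\,p'=\sum_{v\neq\text{root}}dr(v)\,v'.$$

The internal nodes other than the root cancel. What remains says that the derivative of the output is the sum of $dr(v)$ over the leaves labelled $\xi$.

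Finally, turning an internal node $v$ into a new input with the same value changes no weight on a path from the root to $v$. It therefore leaves $dr(v)$ unchanged, so $dr(v)$ is the derivative with respect to $v$. $\square$

### Proof of Theorem 3

Let $\phi_i$ be the product of the tables assigned to $i$, and let $M_i(\mathbf{s})$ be the polynomial at addition node $\mathbf{s}$ of $i$. Definition 3 says that $g=M_{\text{root}}$ and

$$M_i(\mathbf{s})=\sum_{\mathbf{c}\sim\mathbf{s}}\phi_i(\mathbf{c})\prod_{j\text{ child of }i}M_j(\mathbf{c}),\tag{2}$$

where $\mathbf{c}$ instantiates $\mathbf{C}_i$. The sum has $\#(\mathbf{C}_i\setminus\mathbf{S}_i)$ summands. All these polynomials have nonnegative coefficients, so coefficientwise inequalities between them, written $\succeq$, can be multiplied.

*Step 1: Every term occurs.* Fix $\mathbf{x}$. Keeping only the summand of Equation 2 that is compatible with $\mathbf{x}$ gives $M_i(\mathbf{x})\succeq\phi_i(\mathbf{x})\prod_jM_j(\mathbf{x})$. Applying this from the root down,

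$$g\succeq\prod_i\phi_i(\mathbf{x})=t_{\mathbf{x}}.$$

The $t_{\mathbf{x}}$ are distinct monomials, so $g\succeq f$.

*Step 2: Nothing else occurs.* Set every input to 1. From the leaves up, Equation 2 makes each $M_i$ a number independent of $\mathbf{s}$, namely $M_i=\#(\mathbf{C}_i\setminus\mathbf{S}_i)\prod_jM_j$. Hence

$$g(1,\dots,1)=\prod_i\#(\mathbf{C}_i\setminus\mathbf{S}_i).\tag{3}$$

Each variable lies in $\mathbf{C}_i\setminus\mathbf{S}_i$ for exactly one $i$, the top of the subtree of clusters containing it. The product is therefore $\#\mathbf{X}=f(1,\dots,1)$. So the coefficients of $g-f$ are nonnegative and sum to zero, and $g=f$.

*Size.* Each $i$ has at most $d^c$ multiplication nodes and $d^s$ addition nodes. Every edge touches a multiplication node. A multiplication node of $i$ has one parent, one child for each child of $i$, and one child for each table assigned to $i$. Summed over $i$, these three numbers are $n$, $n-1$ and $2m$. Hence there are at most $(2n+2m-1)d^c$ edges. $\square$

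### Proof of Corollary 1

Take a jointree with clusters of size at most $w+1$, rooted at a nonempty cluster. While some cluster is contained in its parent, delete it and attach its children to that parent. This preserves covering and connectedness. At the end, the sets $\mathbf{C}_i\setminus\mathbf{S}_i$ are nonempty and, as in Step 2, partition $\mathbf{X}$. Thus $n\leq m$, and Theorem 3 gives the size bound. Theorem 2 and Equation 1 give the remaining claim. $\square$

### Proof of Theorem 4

Step 1 and Equation 3 do not use connectedness. A variable $X$ lies in $\mathbf{C}_i\setminus\mathbf{S}_i$ exactly when $i$ is the top of one of its $k_X$ components. Hence $g\succeq f$ and $g(1,\dots,1)=\prod_X(\#X)^{k_X}$, which gives the stated sum. Covering ensures $k_X\geq1$. If every $\#X\geq2$, the sum vanishes exactly when every $k_X=1$, which is connectedness. $\square$
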